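# How Many Rounds Does Predict then Interpolate Need? Sharp Thresholds for Random Binary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Predict then Interpolate (PI) splits each training environment by the mistakes of another environment's classifier. Bao, Chang and Barzilay proved that a mixture of the resulting groups decorrelates one unstable feature from the label, and suggested repeating the splits. We determine what repetition achieves with a fixed number $n\ge2$ of environments and $k$ conditionally independent binary unstable features of random strengths. As in their analysis, data are unlimited and classifiers sample from the true conditional. Cancelling all $k$ correlations exactly, while keeping some stable correlation, takes $\Theta(\log k)$ rounds. Obtaining a mixture whose classifier is asymptotically optimal on the oracle distribution takes $k/(n-\frac12)\pm O(\log k)$ rounds. Approximating that distribution takes $k/(n-1)\pm O(\log k)$ rounds. The lower bounds hold for every choice of mixture coefficients. With two environments and features of constant strength, no mixture's classifier is asymptotically better than chance until about round $2k/3$.

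## 1 Introduction

Group distributionally robust optimization (DRO) protects a classifier against mixtures of given groups. Its value therefore depends on which distributions those mixtures can express. PI (Bao et al., 2021) builds groups without attribute annotations, by applying the classifier of one environment to another and separating correct from wrong predictions. For one binary unstable feature, under conditional independence and matching marginals, some mixture of these groups has zero unstable correlation.

Real data have many unstable features. Bao et al. note that the required mixture differs from one attribute to the next. They also suggest treating the groups as new environments and splitting again, and leave this for future work. The suggestion looks promising because the number of groups is roughly squared in each round. After $O(\log k)$ rounds there are more groups than inputs with $k$ binary features.

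We show that this count is misleading. We extend the toy example of Bao et al. to $k$ unstable features with random strengths, and keep their assumption of perfectly fitted classifiers with sampled predictions. The mixture may be chosen with full knowledge of the test distribution. Three goals then have three different costs.

| Goal for a single mixture | Rounds necessary and sufficient |
|---|---|
| Only the stable feature is correlated with the label | $\Theta(\log k)$ |
| Its classifier approaches the optimal stable accuracy | $k/(n-\frac12)\pm O(\log k)$ |
| It approaches the oracle distribution in total variation | $k/(n-1)\pm O(\log k)$ |

Progress in accuracy is abrupt. The early rounds reach a plateau, whose height we compute and which a linear combination of the original log-odds attains. Nothing further is gained asymptotically until a window of $O(\log k)$ rounds, in which the accuracy rises to the optimum. Linearly many rounds remain necessary if the final classifier outputs its most likely label, or if mixtures may be formed between rounds.

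## 2 Related work

**Groups from mistakes:** The closest result is Theorem 1 of Bao et al. (2021), which treats one round and one scalar unstable feature. Bao et al. (2022) reuse this analysis to transfer unstable features between tasks. JTT (Liu et al., 2021) and XRM (Pezeshki et al., 2024) also form groups from errors. Bonsai (Zhang et al., 2022) alternates DRO with splitting by correctness, and its authors show experimentally that PI can fail when the stable feature is the stronger one. Garg et al. (2026) split recursively and prove that the first error set is enriched in minority examples. Li et al. (2023) document empirical failures with multiple shortcuts. We know of no earlier lower bound on the number of splitting rounds.

**Limits of invariant learning:** Rosenfeld et al. (2021) show, in a Gaussian model, that invariant risk minimization needs a number of environments linear in the unstable dimension. Chen et al. (2022) need far fewer by matching feature distributions. Zhou et al. (2026) give a conditional computational barrier. Our bounds concern the depth of the splitting procedure and use no hardness assumption.

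**Random signed sums:** Our equidistribution lemma uses the second moment method from random number partitioning (Karmarkar et al., 1986) and its vector version (Turner et al., 2020). There the critical scale for $k$ vectors in $\mathbb R^n$ is about $2^{-k/n}$. The exponents $n-\frac12$ and $n-1$ come from the geometry of PI's groups.

## 3 Method

Fix $n\ge2$ and $s>0$. Write $\mu=\tanh s$ and $\sigma(r)=1/(1+e^{-2r})$, and let $\log$ denote the base-2 logarithm. The label is $y\in\{\pm1\}$ and the input is $x=(x_0,\dots,x_k)\in\{\pm1\}^{k+1}$.

Feature $a$ has a strength vector $\theta_a\in\mathbb R^n$. In environment $j$ the label is uniform, and each $x_a$ independently equals $y$ with probability $\sigma(\theta_{a,j})$. The feature $x_0$ is stable: $\theta_0=s\mathbf 1$. Put

$$\ell(x)=\sum_{a=0}^k x_a\theta_a,\qquad z=yx .$$

Then $P_j(x,y)\propto e^{\ell_j(z)}$ and $P_j(y\mid x)=\sigma(y\ell_j(x))$. Each unstable feature, taken alone with $x_0$, meets the independence and marginal assumptions of Theorem 1 of Bao et al.

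The *oracle distribution* $P^*$ keeps the law of $(x_0,y)$ and makes $x_1,\dots,x_k$ independent fair coins. Its density with respect to the uniform distribution is $1+\mu z_0$.

### 3.1 Algorithm

Start from the list $\mathcal G_0=(P_1,\dots,P_n)$. One round consists of the first two stages below.

**Stage 1:** For each entry $H$ of $\mathcal G_t$, take the classifier that samples its prediction from $H(y\mid x)$.

**Stage 2:** For each ordered pair $(G,H)$ of different entries, add to $\mathcal G_{t+1}$ the groups
$$G^{H\checkmark}\propto G(x,y)H(y\mid x),\qquad G^{H\times}\propto G(x,y)H(-y\mid x).$$
These are the formulas of Proposition 1 of Bao et al. Duplicate entries are kept.

**Stage 3:** After $t$ rounds, choose any $Q$ in the convex hull $\mathcal Q_t$ of $\mathcal G_t$, and predict by sampling from $Q(y\mid x)$.

Each group is a mixture of its two parts, so $\mathcal Q_t\subseteq\mathcal Q_{t+1}$. We measure accuracy on the oracle distribution:

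$$\operatorname{acc}(Q)=\mathbb E_{P^*}Q(y\mid x)=\tfrac12+\tfrac\mu2\,\mathbb E_x\big[x_0\,\mathbb E_Q[Y\mid x]\big].\tag{1}$$

Here $x$ is uniform. The optimum over all classifiers is $(1+\mu)/2$.

**Remark 1:** Stage 3 is more generous than DRO. The min–max classifier for log loss is the conditional of some $Q\in\mathcal Q_t$ (Grünwald and Dawid, 2004), so our lower bounds cover it. For $t\ge2$ it is in fact a fair coin. Indeed, by Proposition 1 below, some group has full support and purely random labels, and every other classifier has larger loss on that group.

### 3.2 A toy example

Take two environments, and let $x_0$ agree with the label with probability $0.8$. For each unstable feature, draw its flip probability uniformly from $[0.09,0.11]$ in the first environment and from $[0.19,0.21]$ in the second. Comparing empirical correlations identifies $x_0$ from $O(\log k)$ examples.

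Iterated PI is much slower. As $k\to\infty$, the best accuracy over all mixtures is 50% through round $2k/3-\log k$, and 80% from round $2k/3+8\log k$. Through round $k-2\log k$, every mixture is at total variation distance at least $0.3-o(1)$ from $P^*$. The uniform distribution, whose labels are pure noise, is at distance $0.3$.

### 3.3 Theoretical analysis

Proofs appear in the appendices. We first describe the groups.

**Proposition 1.** *Every $G\in\mathcal G_t$ has density $F(\ell(z))$ with respect to the uniform distribution, where*
$$F(u)\propto e^{u_j}\prod_{i=1}^t\sigma(b_i\cdot u)$$
*for some $j$ and some $b_i\in\mathbb Z^n$ with $\|b_i\|_1\le2^{i-1}$. Its conditional is $\sigma(y\,c_G\cdot\ell(x))$, where $c_G=\mathbf e_j+\sum_ib_i$. For $t\ge2$, every $c\in2\mathbb Z^n$ with $\|c\|_1\le2^{t-1}$ equals $c_G$ for at least two entries of $\mathcal G_t$.*

We call $F$ the *profile* of $G$. A mixture of groups has the corresponding mixture of profiles.

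Our first theorem concerns the goal set by Bao et al., namely zero unstable covariance.

**Theorem 1.** *There is $C=C(n,s)$ such that the following hold for every $k\ge1$ and Lebesgue-almost every $(\theta_1,\dots,\theta_k)$.*

*(a) If $t\le\frac{\log k}{n(n+1)}-C$ and $Q\in\mathcal Q_t$ has $\operatorname{Cov}(X_a,Y;Q)=0$ for all $a\ge1$, then $Y$ is independent of the entire input under $Q$.*

*(b) If $t\ge3\log k+C$, some $Q\in\mathcal Q_t$ has $\operatorname{Cov}(X_a,Y;Q)=0$ for all $a\ge1$ and $\operatorname{Cov}(X_0,Y;Q)>0$.*

Thus for fixed $t$ and large $k$, cancelling every unstable correlation destroys the stable signal too. Part (b) does not bound the size of the surviving signal. To ask for a useful mixture, we use the following model.

**Random strengths:** Let $v_1,v_2,\dots$ be independent draws from a fixed law on $\mathbb R^n$ with bounded density and bounded support. For $a\ge1$ set $\theta_a=\beta v_a/\sqrt k$, where $\beta=\beta_k\in[1,\sqrt k]$ is deterministic.

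The toy example has $\beta=\sqrt k$. When $\beta=1$, the importance weights $P^*/P_j$ have second moment $\prod_{a\ge1}\cosh^2\theta_{a,j}=O(1)$. The results therefore also cover environments that overlap well with the oracle distribution.

Let $\Phi$ be the standard normal distribution function, and define
$$\Gamma=\mathbb E[v_1v_1^\top],\qquad \tau=\frac s\beta\sqrt{\mathbf 1^\top\Gamma^{-1}\mathbf 1},\qquad A_0=\tfrac12+\mu\big(\Phi(\tau)-\tfrac12\big).$$
Since $\tau$ is bounded, $A_0$ stays a constant below the optimum. It tends to $\frac12$ when $\beta\to\infty$. Below, $t=t_k$ is deterministic, and $o_P(1)$ means convergence to zero in probability over the strengths as $k\to\infty$.

**Theorem 2.** *Assume random strengths.*

*(a) If $t\le\frac k{n-1/2}-\log k$, then $\max_{Q\in\mathcal Q_t}\operatorname{acc}(Q)\le A_0+o_P(1)$. If also $t\to\infty$, the maximum equals $A_0+o_P(1)$.*

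*(b) If $t\ge\frac k{n-1/2}+8\log k$, then $\max_{Q\in\mathcal Q_t}\operatorname{acc}(Q)=\frac{1+\mu}2-o_P(1)$.*

**Theorem 3.** *Assume random strengths.*

*(a) If $t\le\frac k{n-1}-2\log k$, then $\min_{Q\in\mathcal Q_t}\mathrm{TV}(Q,P^*)\ge\mu\Phi(-\tau)-o_P(1)$.*

*(b) If $t\ge\frac k{n-1}+8\log k$, then $\min_{Q\in\mathcal Q_t}\mathrm{TV}(Q,P^*)=o_P(1)$.*

The exponents have a geometric explanation. The groups see an example only through the point $\ell(z)\in\mathbb R^n$. Until they resolve about $2^k$ cells, the points with $z_0=1$ and $z_0=-1$ look like two overlapping Gaussians. Each split is a soft half-space through the origin, so $t$ rounds resolve about $2^t$ steps in each of the $n-1$ angular directions.

Along a ray, a profile can fall quickly but can rise only slowly. It cannot oscillate often between the two values of the oracle density, which leaves about $2^{(n-1)t}$ cells. A classifier depends only on $\ln F(u)-\ln F(-u)$. Along a ray this is a difference of two nearly convex functions with slopes $O(2^t)$, and it can make about $2^{t/2}$ swings of constant size. This supplies the extra half dimension.

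The need for linearly many rounds survives changes to the procedure.

**Theorem 4.** *Assume random strengths. Under each of the following changes, made separately, the accuracy on $P^*$ is at most $A_0+o_P(1)$ uniformly over all mixtures.*

*(a) The final classifier outputs the most likely label under $Q$, with random tie-breaking, and $t\le\frac k{n(n+1)}-\log k$.*

*(b) Arbitrary mixtures of existing groups may be added to the list before each round, and $t\le\frac k{n\log3}-\log k$.*

*(c) The splitting classifiers output their most likely label, and $t$ is arbitrary. Here empty groups are dropped, a group fitted without error by one of $\pm\operatorname{sign}\ell_j$ uses such a classifier, and $Q(y\mid x)=\frac12$ on inputs of probability zero.*

The construction for Theorem 2(b) also works in (a) and (b), so both variants need $\Theta(k)$ rounds. Variant (b) includes splitting by the sampled predictions of a log-loss DRO solution.

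**Remark 2:** The upper bounds use coefficients that depend on the true model. They show that the lower bounds are tight, and are not practical algorithms. The accuracy bounds do not cover a final classifier from a restricted class, or methods that inspect learned representations. We have not determined the optimal constants in Theorem 1 or Theorem 4(a, b).

## 4 Conclusion

For random conditionally independent binary features and perfectly fitted sampling classifiers, we located the two main thresholds of iterated PI to within $O(\log k)$ rounds. Both are linear in the number of unstable features, although logarithmically many rounds already cancel every unstable covariance. In this setting, the existence of a decorrelated mixture is a much weaker guarantee than the existence of a mixture whose conditional is a good stable classifier.

## A Structure of the groups

Implied constants may depend on $n$, $s$ and the law of $v_1$. Unmarked norms are Euclidean.

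**Proof of Proposition 1.** The first two claims hold at $t=0$. Splitting $G$ by $H$ multiplies its profile by a constant times $\sigma(\pm c_H\cdot u)$. Since $\sigma(r)/\sigma(-r)=e^{2r}$, the two parts have vectors $c_G\pm c_H$. Both claims follow by induction, together with $\|c_G\|_1\le2^t$ on $\mathcal G_t$.

For $i\ne j$, the list $\mathcal G_1$ has two entries with vector $\mathbf e_i+\mathbf e_j$ and one with $\mathbf e_i-\mathbf e_j$. Splitting the first two by each other produces $0$ twice. Splitting the third by each of the first two produces $2\mathbf e_i$ twice and $-2\mathbf e_j$ twice. This proves the last claim for $t=2$.

For the induction step, write $c\in2\mathbb Z^n$ with $\|c\|_1\le2^t$ as a sum of two vectors in $2\mathbb Z^n$ of $\ell_1$-norm at most $2^{t-1}$. They belong to different entries $G,H$ of $\mathcal G_t$. Both $G^{H\checkmark}$ and $H^{G\checkmark}$ have vector $c$. ∎

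**Lemma 1.** *Let $F$ be a profile of $Q\in\mathcal Q_t$, and put $\Lambda=\beta2^{t+1}$. The map $w\mapsto\ln F(\beta w)$ is $\Lambda$-Lipschitz. For each unit vector $\omega$, the function $\lambda(r)=\ln F(\beta r\omega)$ satisfies*
$$\lambda'(r)\le\beta+t/r,\qquad\lambda''(r)\ge-t/r^2\qquad(r>0).$$

*Proof.* We have $(\ln\sigma)'(r)=2\sigma(-r)\in(0,2)$ and $(\ln\sigma)''(r)=-\operatorname{sech}^2r$. Also $2r\sigma(-r)\le1$ and $r^2\operatorname{sech}^2r\le1$ for all real $r$. Proposition 1 now gives the three bounds for a group.

For a mixture, the first derivative of the logarithm is a weighted average of those of the components. The second derivative is the corresponding weighted average plus a variance. All three bounds are therefore preserved. ∎

Let $\mathcal E_d$ be the span of the functions $e^{b\cdot u}$ with $b\in\mathbb Z^n$ and $\|b\|_1\le d$. After multiplication by $e^{d\mathbf 1\cdot u}$, each member is a polynomial of degree at most $(n+1)d$ in $e^{u_1},\dots,e^{u_n}$.

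**Lemma 2.** *There are a positive even function $\Delta_t$ and a positive integer $d_t=O(2^{(n+1)t})$, both independent of the strengths, such that $\Delta_t\in\mathcal E_{d_t}$ and $\Delta_tF\in\mathcal E_{d_t}$ for every profile $F$ from $\mathcal Q_t$.*

*Proof.* Use $\sigma(r)=e^r/(2\cosh r)$, and take
$$\Delta_t(u)=\prod_{i=1}^t\ \prod_{b\in\mathbb Z^n,\ \|b\|_1\le2^{i-1}}\cosh(b\cdot u),\qquad d_t=2^t+\sum_{i=1}^t2^{i-1}(2^i+1)^n.\qquad∎$$

## B Lower bounds for random strengths

### B.1 Equidistribution

For $\zeta\in\{\pm1\}^k$ put $W_\zeta=k^{-1/2}\sum_a\zeta_av_a$. Let $g$ be the density of $N(0,\Gamma)$.

**Lemma 3.** *Let $\zeta,\zeta'$ be uniform and independent of each other and of the strengths. The density of $W_\zeta$ converges uniformly to $g$. The sub-probability density of $(W_\zeta,W_{\zeta'})$ on the event $\zeta'\ne\pm\zeta$ converges uniformly to $g\otimes g$.*

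*Proof.* We use the local limit theorem: normalized sums of i.i.d. centered vectors with bounded density and finite nonsingular covariance have densities converging uniformly to the Gaussian density (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). Thus the densities $g_m$ of $m^{-1/2}\sum_{a\le m}\zeta_av_a$ converge uniformly to $g$. Each is bounded, so they are uniformly bounded.

Condition on the set where $\zeta$ and $\zeta'$ differ. This set is independent of the vectors $\zeta_av_a$. Suppose it has size $m$ with $0<m<k$, and put $p=m/k$. Half the sum and half the difference of $W_\zeta,W_{\zeta'}$ are independent, so the pair has density
$$\big(4p(1-p)\big)^{-n/2}\,g_{k-m}\Big(\frac{w+w'}{2\sqrt{1-p}}\Big)\,g_m\Big(\frac{w-w'}{2\sqrt p}\Big).$$
For $|m-k/2|\le k^{2/3}$ this converges uniformly to $g(w)g(w')$. The other values of $m$ give densities $O(k^{n/2})$ and have total probability at most $2e^{-2k^{1/3}}$. ∎

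Given the strengths, let $\nu_\pm$ be the law of $\ell(x)/\beta$ for uniform $x$ with $x_0=\pm1$. Let $\gamma_\pm=N(\pm(s/\beta)\mathbf 1,\Gamma)$. We omit the sign when a statement holds for both.

**Lemma 4.** *For any deterministic family of $N=o(2^k)$ disjoint Borel cells in a fixed ball, $\sum_C|\nu(C)-\gamma(C)|=o_P(1)$.*

*Proof.* Write $|C|$ for volume. Lemma 3 gives, uniformly in $C$,
$$\mathbb E\nu(C)=\gamma(C)+o(1)|C|,\qquad\mathbb E\nu(C)^2\le\gamma(C)^2+o(1)|C|^2+2^{1-k}\mathbb E\nu(C).$$
Since $\gamma(C)=O(|C|)$, we get $\mathbb E|\nu(C)-\gamma(C)|\le o(1)|C|+(2^{1-k}\mathbb E\nu(C))^{1/2}$. By Cauchy–Schwarz, the sum over cells is at most $o(1)+(2^{1-k}N)^{1/2}$. ∎

For Borel $\psi:\mathbb R^n\to[-1,1]$, let $\operatorname{osc}_C\psi=\sup_C\psi-\inf_C\psi$. Comparing integrals cell by cell gives
$$\Big|\int\psi\,d(\nu-\gamma)\Big|\le2\sum_C|\nu(C)-\gamma(C)|+\sum_C\gamma(C)\operatorname{osc}_C\psi+2\gamma\Big(\mathbb R^n\setminus\bigcup C\Big).\tag{2}$$
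Also $\mathrm{TV}(\gamma_+,\gamma_-)=2\Phi(\tau)-1$. Whenever the left side of (2) is $o_P(1)$ uniformly over a class of functions, we therefore have, uniformly over that class,
$$\mathbb E_x[x_0\psi(\ell(x)/\beta)]=\tfrac12\int\psi\,d(\gamma_+-\gamma_-)+o_P(1)\le2\Phi(\tau)-1+o_P(1).\tag{3}$$

Call $\psi:\mathbb R^n\to[-1,1]$ *$(L,V)$-regular* if it is $L$-Lipschitz and, for every unit $\omega$ and every $R\ge2$, the variation of $r\mapsto\psi(r\omega)$ on $[1/R,R]$ is at most $RV$. Every $L$-Lipschitz $\psi$ is $(L,L)$-regular.

**Lemma 5.** *If $L,V\ge1$ are deterministic and $L^{n-1}V=o(2^k)$, the left side of (2) is $o_P(1)$ uniformly over $(L,V)$-regular functions. In particular, (3) holds for them.*

*Proof.* Fix $R\ge2$ and $\varepsilon\in(0,1)$. Partition the unit sphere into $O((RL/\varepsilon)^{n-1})$ Borel sets $S$ of diameter at most $\varepsilon/(RL)$, and pick $\omega_S\in S$. Partition $[1/R,R]$ into $\lceil V/\varepsilon\rceil$ equal intervals $I$. There are $o(2^k)$ cells $C=\{r\omega:r\in I,\ \omega\in S\}$, so Lemma 4 controls the first term of (2).

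For each cell,
$$\operatorname{osc}_C\psi\le2\varepsilon+\operatorname{Var}_{r\in I}\psi(r\omega_S),\qquad\gamma(C)=O\big(R^n\varepsilon\operatorname{area}(S)/V\big),$$
where $\operatorname{Var}$ denotes variation. The second term of (2) is thus $O(R^{n+1}\varepsilon)$. The third tends to zero as $R\to\infty$, uniformly in $\beta\ge1$. Let $k\to\infty$, then $\varepsilon\to0$, then $R\to\infty$. ∎

### B.2 Proof of Theorem 2(a)

Put $h(w)=\frac12[\ln F(\beta w)-\ln F(-\beta w)]$ and $\psi=\tanh h$. Then $\mathbb E_Q[Y\mid x]=\psi(\ell(x)/\beta)$, and $\psi$ is $\Lambda$-Lipschitz.

Restrict to a ray and integrate over $[1/R,R]$. Lemma 1 gives
$$\int|\lambda''|=\int\lambda''+2\int(-\lambda'')_+\le2\Lambda+2tR\le4\Lambda R.$$
Applying this to the ray and its opposite gives $\int|h''|\le4\Lambda R$. Also $|h'|\le\Lambda$. Integration by parts, as in the Gagliardo–Nirenberg inequality, yields
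$$\int(h')^2\operatorname{sech}^2h=\big[h'\tanh h\big]_{1/R}^R-\int h''\tanh h\le6\Lambda R.$$
By Cauchy–Schwarz, $\int|\psi'|=\int|h'|\operatorname{sech}^2h\le R\sqrt{6\Lambda}$. Hence $\psi$ is $(\Lambda,\sqrt{6\Lambda})$-regular.

The bound on $t$ gives $\Lambda\le2k^{-1/2}2^{k/(n-1/2)}$, so $\Lambda^{n-1/2}=o(2^k)$. Lemma 5 and (1) give $\operatorname{acc}(Q)\le A_0+o_P(1)$ uniformly in $Q$.

Now suppose $t\to\infty$. Let $q=\Gamma^{-1}\mathbf 1$, and let $c\in2\mathbb Z^n$ be nearest to $2^{t-2}q/\|q\|_1$. For large $k$, Proposition 1 supplies a group with vector $c$. Its function $\psi(w)=\tanh(\beta c\cdot w)$ converges almost everywhere to $\operatorname{sign}(q\cdot w)$, which attains the total variation distance between $\gamma_+$ and $\gamma_-$. These Gaussians have bounded means, so dominated convergence and the equality in (3) give accuracy $A_0+o_P(1)$. ∎

### B.3 Proof of Theorem 3(a)

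Let $\psi(w)$ be $(F(\beta w)-1)/\mu$ clipped to $[-1,1]$. As a function of $\ln F$, this is nondecreasing and $(2/\mu)$-Lipschitz. By Lemma 1, $\psi$ is $(2\Lambda/\mu)$-Lipschitz, and its total increase along a ray over $[1/R,R]$ is at most $(2/\mu)(\beta R+2t\ln R)$. Its variation is at most $2$ plus twice this amount. Since $t\le k$, it is $(2\Lambda/\mu,O(k))$-regular.

Here $\Lambda\le2k^{-3/2}2^{k/(n-1)}$, so $\Lambda^{n-1}k=o(2^k)$. Lemma 5 gives, with $z$ uniform,
$$\begin{aligned}2\,\mathrm{TV}(Q,P^*)&=\mathbb E|F(\ell(z))-1-\mu z_0|\ \ge\ \mu\,\mathbb E|\psi(\ell(z)/\beta)-z_0|\\&=\mu\big(1-\mathbb E[z_0\psi(\ell(z)/\beta)]\big)\ \ge\ 2\mu\Phi(-\tau)-o_P(1).\qquad∎\end{aligned}$$

### B.4 Proof of Theorem 4

In each case it suffices to prove (3) for the expected prediction $\psi$.

**(a)** Here $\psi(w)=\operatorname{sign}(F(\beta w)-F(-\beta w))$. By Lemma 2, this is the sign of a polynomial of degree at most $d=(n+1)d_t$ in the variables $e^{\beta w_j}$. The zero polynomial is trivial, so assume it is nonzero, with zero set $Z$.

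Fix $R$ and cut $[-R,R]^n$ into $N^n$ equal cubes, where $N=kd$. The bound on $t$ gives $N^n=O(2^kk^{-n^2})$, so Lemma 4 applies. In the exponential variables the cubes become boxes of a product grid. We count the closed boxes meeting $Z$ by Vitushkin's argument (see Yomdin and Comte, 2004).

For each such box choose a face of least dimension $m$ that meets $Z$, allowing the box itself. At most $d(N+1)^{n-1}$ grid vertices lie in $Z$, by the Schwartz–Zippel bound. If $m\ge1$, the boundary of the face misses $Z$. Its relative interior therefore contains a whole component of the intersection of $Z$ with the affine span of the face.

A real zero set of degree at most $d$ in $\mathbb R^m$ has at most $d(2d-1)^{m-1}$ components (Milnor, 1964). There are $O(N^{n-m})$ such affine spans, and each face lies in at most $2^n$ boxes. So $O(dN^{n-1})=O(N^n/k)$ boxes meet $Z$.

On all other cubes $\psi$ is constant. The second term of (2) is thus $O(R^n/k)$. Letting $k\to\infty$ and then $R\to\infty$ proves (3).

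**(b)** We claim that every log-profile is $3^t$-Lipschitz after $t$ rounds. This holds at $t=0$, and mixing preserves it. Splitting by a distribution with profile $\tilde F$ multiplies by $\tilde F(\pm u)/(\tilde F(u)+\tilde F(-u))$, whose logarithm is $2\cdot3^t$-Lipschitz. This proves the claim. Thus $\psi$ is $\beta3^t$-Lipschitz, and $(\beta3^t)^n=o(2^k)$. Apply Lemma 5.

**(c)** Almost surely no $\ell_j(z)$ is zero. The initial classifiers are $\operatorname{sign}\ell_j$. By induction, every later group is some $P_j$ conditioned on the signs of one or more coordinates of $\ell(z)$, and it uses one of the classifiers $\pm\operatorname{sign}\ell_i$.

On each open orthant, a mixture's profile is therefore a nonnegative combination of the $e^{u_j}$, and $\psi$ is $\beta$-Lipschitz there. Put $\chi(w)=\min(1,k\min_j|w_j|)$. Both $\chi$ and $\chi\psi$ are $2k$-Lipschitz on $\mathbb R^n$. Lemma 5 gives (3) for $\chi\psi$, and also gives $\int(1-\chi)\,d\nu=o_P(1)$. Hence (3) holds for $\psi$. ∎

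## C Matching constructions

Let $B=O(k)$, with $B\ge1$, be a deterministic bound on all $\|\ell(z)\|$. Under every distribution considered here, $y$ is uniform and independent of $z$. We may therefore regard them as distributions of $z$.

**Lemma 6.** *Let $m\le2n+1$, and let $q_1,\dots,q_m\in\mathbb R^n$ have norm at most $K$, where $K\ge1$. After $\log K+O(1)$ rounds there is a group with mass function proportional to*
$$\exp\Big(-\sum_i(q_i\cdot\ell(z))_++O(k)\Big),$$
*where the error is uniform in $z$ and the $q_i$.*

*Proof.* Let $b_i\in2\mathbb Z^n$ be nearest to $-q_i/2$. Since $\ln\sigma(r)=-(-2r)_++O(1)$, we have $\ln\sigma(b_i\cdot u)=-(q_i\cdot u)_++O(k)$ for $\|u\|\le B$.

Start with any entry of $\mathcal G_2$, whose log-mass is a constant plus $O(k)$. Carry it forward unchanged by splitting with entries whose vector is $0$. By round $\log K+O(1)$ all the $b_i$ are available. Split by them in turn, keeping the correct predictions. Proposition 1 supplies two entries for each vector, so one always differs from the entry being split. ∎

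Let $d=n-1$ for Theorem 3 and $d=n-\frac12$ for Theorem 2. Put $\delta=k^{-4}2^{-k/d}$. Say that $z'$ is *near* $z$ if
$$\operatorname{dist}(\ell(z'),\mathbb R\ell(z))<\delta$$
and, in the case $d=n-\frac12$, also $\big|\|\ell(z')\|-\|\ell(z)\|\big|<\sqrt\delta$. Call $z$ *isolated* if $\|\ell(z)\|\ge\delta$ and no $z'\ne\pm z$ is near it. This property is unchanged by $z\mapsto-z$.

**Lemma 7.** *A fraction $1-o_P(1)$ of all $z$ are isolated.*

*Proof.* Take $z$ uniform. First count the near points $z'$ whose last $k$ coordinates are neither those of $z$ nor those of $-z$. For uniform $z'$, the pair $(\ell(z),\ell(z'))$ has density $O(1)$ on this event, by Lemma 3 and $\beta\ge1$. Near pairs in the ball of radius $B$ occupy volume $O(B^{n+1}\delta^d)$. The expected count is therefore
$$O(2^kk^{n+1}\delta^d)=O(k^{n+1-4d})=O(1/k).$$

The two remaining candidates have $\ell(z')=\pm(\ell(z)-2z_0s\mathbf 1)$. If either is near $z$, then $2s\mathbf 1$ is within $\delta$ of $\mathbb R\ell(z)$. This forces $\ell(z)$ to lie within $O(B\delta)$ of $\mathbb R\mathbf 1$, an event of probability $O(B^n\delta^{n-1})=o(1)$. Finally, $\|\ell(z)\|<\delta$ has probability $o(1)$. Markov's inequality completes the proof. ∎

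For isolated $z$, extend $\omega_1=\ell(z)/\|\ell(z)\|$ to an orthonormal basis and define
$$D_z(u)=(-\omega_1\cdot u)_++\sum_{i=2}^n|\omega_i\cdot u|.$$
Then $D_z(\ell(z))=0$, $D_z(-\ell(z))\ge\delta$, and $D_z(u)\ge\operatorname{dist}(u,\mathbb R\ell(z))$. Set $K=k^2/\delta$.

**Proof of Theorem 3(b).** For isolated $z$ we have $D_z(\ell(z'))\ge\delta$ for all $z'\ne z$. Lemma 6 gives a group $G_z$ with $G_z(z')\propto\exp(-KD_z(\ell(z'))+O(k))$, after $k/(n-1)+6\log k+O(1)$ rounds. Its mass outside $z$ is at most $2^{k+1}e^{-k^2+O(k)}=o(1)$.

Mix the $G_z$ with weights proportional to $P^*(z)$. Since $P^*$ has density at most $2$, Lemma 7 shows that the mixture is within $o_P(1)$ of $P^*$. ∎

**Proof of Theorem 2(b).** We make each group touch a common even envelope at one point. Put $\varphi(\rho)=B\rho-\rho^2/2$. For isolated $z$, with $r=\|\ell(z)\|$, define
$$H_z(u)=(B-r)|\omega_1\cdot u|+(B+1)D_z(u)+r^2/2.$$
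Since $\|u\|\le|\omega_1\cdot u|+D_z(u)$,
$$H_z(u)\ge(B-r)\|u\|+D_z(u)+r^2/2=\varphi(\|u\|)+\tfrac12(\|u\|-r)^2+D_z(u).$$
The definition of $H_z$ and isolation now give
$$H_z(\ell(z))=\varphi(\|\ell(z)\|),\qquad H_z(\ell(z'))\ge\varphi(\|\ell(z')\|)+\delta/2\quad(z'\ne z).\tag{4}$$

Let $I_+$ be the set of isolated $z$ with $z_0=1$. Apply Lemma 6 with vectors of norm at most $K(B+1)$, and absorb constants into the mixture weights. After $k/(n-\frac12)+7\log k+O(1)$ rounds we obtain a mixture
$$Q(z')\propto\sum_{z\in I_+}\exp\big(-KH_z(\ell(z'))+O(k)\big).$$

If $z\in I_+$, then $-z\notin I_+$, and $\|\ell(-z)\|=\|\ell(z)\|$. So (4) gives
$$Q(-z)/Q(z)\le2^ke^{-k^2/2+O(k)}=o(1).$$
For an isolated input $x$, take $z=x_0x\in I_+$. It follows that $Q(Y=x_0\mid x)=1-o(1)$, uniformly over such $x$. Lemma 7 and (1) finish the proof. ∎

## D Exact decorrelation

Every $Q\in\mathcal Q_t$ has a uniform label. If $f$ is the odd part of its profile, then for uniform $z$,
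$$\operatorname{Cov}(X_a,Y;Q)=\mathbb E[z_af(\ell(z))].\tag{5}$$
In both parts we use the following fact. A matrix with real-analytic entries that has full rank at one parameter value has full rank almost everywhere, because one of its maximal minors is a nonzero analytic function.

**Proof of Theorem 1(a).** Let $\mathcal V$ be the finite-dimensional space of odd functions $f$ with $\Delta_tf\in\mathcal E_{d_t}$. It does not depend on the strengths, and by Lemma 2 it contains the odd part of every profile. We show that, for almost all strengths, no nonzero $f\in\mathcal V$ makes the right side of (5) vanish for all $a\ge1$. This suffices, since an even profile makes $Y$ independent of $X$.

*Averaging over the stable feature.* Averaging over $z_0$ replaces $f$ by the odd function $\bar f(u)=\frac12[f(u+s\mathbf 1)+f(u-s\mathbf 1)]$. This map is injective on $\mathcal V$. Indeed, if $\bar f=0$, then on each line $u+r\mathbf 1$ the function $f$ is rational in $e^r$ and is negated by $r\mapsto r+2s$. A nonzero rational function has constant nonzero sign for large arguments, so $f=0$.

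*Order of vanishing.* We have $\Delta_t(u+s\mathbf 1)\Delta_t(u-s\mathbf 1)\bar f(u)\in\mathcal E_{2d_t}$. A nonzero polynomial vanishes to order at most its degree, and $u\mapsto(e^{u_j})_j$ is a local diffeomorphism. So a nonzero $\bar f$ vanishes at $0$ to order at most $m=2(n+1)d_t$.

By elimination, choose a basis $f_i$ of $\mathcal V$ such that the lowest-order homogeneous Taylor parts $q_i$ of the $\bar f_i$ are linearly independent. They are odd, of degrees $m_i\le m$. We must show that the matrix
$$T_{ai}(\theta)=\mathbb E\Big[z_a\bar f_i\Big(\sum_{l\ge1}z_l\theta_l\Big)\Big],\qquad1\le a\le k,$$
has full column rank for some $\theta$.

*A point of full rank.* For large enough $C$, the bound on $t$ gives $k\ge(m+1)^n$. Choose $w_1,\dots,w_k$ to include the grid $\{0,\dots,m\}^n$. As $\varepsilon\to0$,
$$\varepsilon^{-m_i}T_{ai}(\varepsilon w)\to\mathbb E\Big[z_aq_i\Big(\sum_lz_lw_l\Big)\Big].$$

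Let $q$ be a nonzero combination of the $q_i$, and put $\tilde q=\prod_l\cosh(w_l\cdot\nabla)\,q$. All power series in $\nabla$ terminate on polynomials. The polynomial $\tilde q$ is odd and has the same top-degree part as $q$, so it is nonzero. Writing $\tilde q_j$ for its homogeneous parts,
$$\mathbb E\Big[z_aq\Big(\sum_lz_lw_l\Big)\Big]=\big(\tanh(w_a\cdot\nabla)\tilde q\big)(0)=\sum_{j\text{ odd}}\tanh^{(j)}(0)\,\tilde q_j(w_a).$$

The odd derivatives of $\tanh$ at $0$ are the tangent numbers up to sign, and none is zero. The right side is thus a fixed nonzero polynomial of degree at most $m$, evaluated at $w_a$. It cannot vanish on the whole grid. The limit matrix has full column rank, and so does $T(\varepsilon w)$ for small $\varepsilon>0$. ∎

**Proof of Theorem 1(b).** Let $J=k(k+1)/2$, and let $K$ be the least positive even integer with $2(2J+1)e^{-2Ks}<1$. For $-J\le i\le J$ put $b_i=K(2\mathbf e_1-(2i+1)\mathbf e_2)$. These vectors have norm $O(k^3)$, so for large enough $C$ they all occur in $\mathcal G_{t-1}$.

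Let $F_0$ be the positive even profile of an entry of $\mathcal G_2$ with vector $0$. Carry it unchanged to round $t-1$, as in Lemma 6, and split it by $b_i$. This gives the profiles $F_0(u)(1\pm\tanh(b_i\cdot u))$. Hence $\mathcal Q_t$ contains the distribution with profile
$$F_0(u)\Big(1+\sum_i\eta_i\tanh(b_i\cdot u)\Big)$$
whenever $\|\eta\|_1\le1$. By (5), its covariance vector is $M\eta$, where
$$M_{ai}=\mathbb E\big[z_aF_0(\ell(z))\tanh(b_i\cdot\ell(z))\mid z_0=1\big],\qquad0\le a\le k.$$
The conditioning is allowed by the symmetry $z\mapsto-z$. If $M$ has rank $k+1$, a suitable small $\eta$ makes the stable covariance positive and all others zero. It suffices to verify this rank at one point.

Take $\theta_a=as\,\mathbf e_1$ for $a\ge1$, and write $\Sigma=\sum_{a\ge1}az_a$. When $z_0=1$ and $\Sigma=j$, we have $\ell(z)=s(\mathbf 1+j\mathbf e_1)$ and
$$\tanh(b_i\cdot\ell(z))=A_{ji}:=\tanh\big(Ks(2(j-i)+1)\big).$$

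Let $S$ be the sign matrix of $A$, with indices in $[-J,J]$. Then $(S\eta)_j-(S\eta)_{j-1}=2\eta_j$ for $j>-J$, and $(S\eta)_{-J}+(S\eta)_J=2\eta_{-J}$. So $\|S\eta\|_\infty\ge\|\eta\|_\infty$. The entries of $A-S$ have size at most $2e^{-2Ks}$, and the choice of $K$ makes $A$ invertible.

Suppose $\alpha^\top M=0$. Since $A$ is invertible and $F_0>0$, we get $\mathbb E[(\alpha\cdot z)1_{\{\Sigma=j\}}\mid z_0=1]=0$ for every $j$. Multiply by $e^{j\xi}$, sum over $j$, and divide by $\prod_a\cosh(a\xi)$. This gives
$$\alpha_0+\sum_{a=1}^k\alpha_a\tanh(a\xi)=0$$
for all real $\xi$, and hence as an identity of meromorphic functions. If $a\ge1$ were the largest index with $\alpha_a\ne0$, its pole at $\xi=\pi\sqrt{-1}/(2a)$ could not cancel. So $\alpha=0$, and $M$ has rank $k+1$. ∎
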